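# The price of the eigenvalue condition in an oracle inequality for ℓ₁ penalized classification of smooth boundaries

Claude

*Autonomous unpublished manuscript*

The oracle inequality of Tarigan and van de Geer for ℓ₁ penalized hinge loss over uniformly bounded classifiers involves the number of non-zero coefficients divided by the smallest eigenvalue of the Gram matrix. We determine, up to logarithms, the best rate this inequality can give over all systems of polynomially many base functions. We assume that Bayes' rule is a boundary fragment in $[0,1]^d$ with Hölder smoothness $(d-1)/r$, that the design density and class probabilities are non-degenerate, and that a two-sided margin assumption holds with parameter $\kappa$. The best rate is $n^{-\kappa/(2\kappa-1+r^*)}$, where $r^*=(d-1)/(d+1-2r)$ if $r<\min\{1,(d-1)/2\}$, and $r^*=r$ otherwise. The lower bound concerns the oracle bound, not the risk of the estimator. The matching system, which depends on $n$, $r$ and $\kappa$, gives an excess risk of smaller order than $n^{-1/2}$ for every $r<1$.

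*Keywords:* boundary fragment; eigenvalue condition; hinge loss; lower bound; oracle inequality; sparse approximation

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample from a distribution $P$ on $\mathcal X\times\{-1,1\}$. Write $Q$ for the law of $X$, $\eta(x)=P(Y=1|X=x)$, and $f^*$ for Bayes' rule. The hinge risk is $R(f)=E(1-Yf(X))_+$, with empirical version $R_n$. Given base functions $\psi=(\psi_1,\dots,\psi_m)^{\mathrm T}$, put $f_\alpha=\sum_k\alpha_k\psi_k$, and let $N(\alpha)$ count the non-zero entries of $\alpha$. Fix $K_0\ge1$, and consider

$$\hat f_n:=\arg\min_{f_\alpha\in\mathcal F}\Big\{R_n(f_\alpha)+\hat\lambda_n\sum_k|\alpha_k|\Big\},\qquad \mathcal F:=\{f_\alpha:\|f_\alpha\|_\infty\le K_0\}.\tag{1}$$

We recall Theorem 2.1 of Tarigan and van de Geer (2006), henceforth TG. Let $d\nu=\eta(1-\eta)\,dQ$ and $C_Q=\max_k\|\psi_k\|_{2,Q}$, and let $\hat C_n$ be the empirical version of $C_Q$. There are three conditions.

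- **A.** $R(f)-R(f^*)\ge\|f-f^*\|_{1,\nu}^\kappa/\sigma^\kappa$ on $\mathcal F$.
- **B.** The smallest eigenvalue $\rho_\nu^2$ of $\int\psi\psi^{\mathrm T}d\nu$ is positive.
- **C.** $\max_k\|\psi_k\|_\infty\le\sqrt{n/\log n}$, and $m\le n^D$.

Take $\hat\lambda_n=c(\hat C_n\vee4)DK_0^2\sqrt{\log n/n}$, with $c$ a large universal constant. Then, with probability $1-O(n^{-2})$, the excess risk $R(\hat f_n)-R(f^*)$ is at most a quantity which equals, up to constant factors,

$$\mathcal E_n(\psi,P):=\inf_{f_\alpha\in\mathcal F}\bigg\{R(f_\alpha)-R(f^*)+\Big((C_Q\vee4)^2\,\frac{N(\alpha)}{\rho_\nu^2}\,\frac{\log n}{n}\Big)^{\frac{\kappa}{2\kappa-1}}\bigg\}+(C_Q\vee4)\frac{\log n}n.\tag{2}$$

We set $\mathcal E_n=\infty$ when $\rho_\nu=0$.

In their Section 3.2.2, TG leave open how well a system can approximate when $\rho_\nu$ is bounded away from zero. Wedgelets and curvelets are overcomplete and violate Condition B, so their example uses Haar functions. For planar boundaries of roughness $r\ge1$, they obtain the exponent $\kappa/(2\kappa-1+r)$, which is at most $1/2$. This exponent is the minimax benchmark for smoother boundaries too. Tsybakov and van de Geer (2005) attain it up to logarithms by a non-convex method; see also Mammen and Tsybakov (1999).

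We answer the question of TG for boundary fragments in every dimension $d\ge2$. The best exponent that (2) can give is $\kappa/(2\kappa-1+r^*)$, where

$$r^*:=\begin{cases}\dfrac{d-1}{d+1-2r},& r<1\wedge\dfrac{d-1}2,\\[2mm] r,&\text{otherwise.}\end{cases}\tag{3}$$

In the first case, $r<r^*<1$. Thus some system gives a rate faster than $n^{-1/2}$ whenever $r<1$. In the plane, the benchmark exponent can be reached precisely when $r\ge1/2$. For $d\ge3$, it cannot be reached whenever it exceeds $1/2$.

Behind this is a sharp approximation result. Consider planar boundaries of smoothness $s\ge2$, and systems of polynomial size with norms at most one and smallest eigenvalue at least $1/2$. Up to logarithms, the best squared $L_2$ error with $N$ terms is $N^{-(3-2/s)}$. For $s>2$ this lies strictly between the curvelet rate $N^{-2}$ and the rate $N^{-s}$ available without an eigenvalue condition.

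Section 2 states the lower bounds and relates them to earlier work. Section 3 discusses the conditions and the origin of (3). Section 4 describes a system attaining the bounds. The proofs are in Sections 5 and 6.

## 2. A lower bound for arbitrary systems of base functions

### 2.1. Conditions and main theorems

Let $U=[0,1]^{d-1}$, $\mathcal X=U\times[0,1]$ and $a:=(d-1)/2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$ with Lebesgue measure. The boundary fragment with boundary $g$ is

$$f_g(u,v):=2\cdot1\{v\le g(u)\}-1.$$

For $r>0$, put $s=(d-1)/r$ and $q=\lceil s\rceil-1$. Let $\mathcal G_r$ consist of the functions $g:U\to[1/4,3/4]$ whose partial derivatives up to order $q$ are bounded by one, those of order $q$ being Hölder with exponent $s-q$ and constant one. Let $\mathcal G_0$ consist of the polynomials $g:U\to[1/4,3/4]$ of degree at most $q=2$. (TG use $\mathcal G_0$ for the constants.)

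Fix $c_0\ge4$ and $\kappa\ge1$. The model $\mathcal P(r,\kappa)$ is defined by the following versions of the assumptions in Section 4 of TG.

**Assumption 1.** $Q$ has a density between $1/c_0$ and $c_0$, and $1/c_0\le\eta\le1-1/c_0$.

**Assumption 2.** For some $g\in\mathcal G_r$, we have $f^*=f_g$ and

$$|v-g(u)|^{\kappa-1}/c_0\le|2\eta(u,v)-1|\le c_0|v-g(u)|^{\kappa-1}.$$

Constants $c,C>0$ may depend on $d,r,\kappa,c_0,K_0$ and $D$, and may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le Cy\log^C(1/\epsilon)$, where $\epsilon$ is the accuracy under consideration.

By Lemma 3.1 of TG, Condition A holds uniformly over the model. As $\nu$ is comparable to Lebesgue measure,

$$R(f)-R(f^*)\gtrsim\|f-f^*\|_1^\kappa\qquad\text{when }\|f\|_\infty\le K_0.\tag{4}$$

We use two relaxations of Condition B. Both concern an index set $S$ and a number $N$.

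**Condition B1.** For given positive weights $w_1,\dots,w_m$,

$$\sum_{k\in S}w_k^2\le N,\qquad\text{and}\qquad\sum_{k\in S}\beta_k^2/w_k^2\le\|f_\beta\|^2\quad\forall\beta\in\mathbb R^m.$$

**Condition B2.** $\big(\sum_{k\in S}|\beta_k|\big)^2\le N\|f_\beta\|^2$ for all $\beta\in\mathbb R^m$.

Define $r^\circ:=(d-1)/(d+2-3r)$ if $r<1\wedge\frac{d-1}3$, and $r^\circ:=r$ otherwise.

**Theorem 2.1.** *Let $r\ge0$, and let $\epsilon>0$ be sufficiently small. Consider any system with $\max_k\|\psi_k\|\le1$ and $m\le\epsilon^{-D}$. Suppose that for each $g\in\mathcal G_r$ there is a vector $\alpha(g)$, with support $S(g)$, such that $\|f_{\alpha(g)}-f_g\|^2\le\epsilon$.*

*(i) If all $S(g)$ satisfy Condition B1, with the same $N$ and the same weights, then $N\gtrapprox\epsilon^{-r^*}$.*

*(ii) If all $S(g)$ satisfy Condition B2 with the same $N$, then $N\gtrapprox\epsilon^{-r^\circ}$.*

*For $r=0$, the restriction on $m$ can be dropped.*

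**Theorem 2.2.** *For all large $n$, every system of $m\le n^D$ square integrable base functions satisfies*

$$\sup_{P\in\mathcal P(r,\kappa)}\mathcal E_n(\psi,P)\ge n^{-\kappa/(2\kappa-1+r^*)}(\log n)^{-C}.\tag{5}$$

*This remains true if $N(\alpha)/\rho_\nu^2$ in (2) is replaced by $\sum_{\alpha_k\ne0}w_k^2$, for weights not depending on $P$ such that $\sum_k\beta_k^2/w_k^2\le\|f_\beta\|_{2,\nu}^2$ for all $\beta$. If it is replaced by the smallest $N$ for which the support of $\alpha$ satisfies Condition B2 in $L_2(\nu)$, then (5) holds with $r^\circ$ in place of $r^*$.*

### 2.2. Curvelets and overcomplete dictionaries

Lower bounds based on embedded hypercubes go back to Kashin (1985) for orthonormal systems. Donoho (2001) used hypercubes for images with edges and dictionaries searched to polynomial depth. In our notation, that method gives the exponent $r$, which is attained by the overcomplete wedgelets of Donoho (1999) for planar boundaries with $1\le s\le 2$, and by the surflets of Chandrasekaran *et al.* (2009) for higher smoothness. The new part of Theorem 2.1 is the increase from $r$ to $r^*$.

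Curvelets give squared error $N^{-2}$, up to logarithms, for planar $C^2$ edges (Candès and Donoho 2004). Schäfer (2016) proves that thresholding in $\alpha$-curvelet frames does no better for smoother curved edges. His bounds use the particular form of those frames, whereas Theorem 2.1 assumes nothing about the form of the base functions. The systems of Section 4 do improve on $N^{-2}$. They vary with the accuracy, and we do not control their largest eigenvalue, so no claim about frames is involved.

## 3. On Conditions B, B1 and B2

### 3.1. Scope of the lower bounds

If the Gram matrix has smallest eigenvalue $\rho^2>0$, every $S$ satisfies Condition B1 with $w_k=1/\rho$ and $N=|S|/\rho^2$. General weights correspond to Lemma 3.2 of TG. Condition B1 implies Condition B2 by the Cauchy–Schwarz inequality. For normalized base functions and unrestricted coefficients, Condition B2 is the inequality in Assumption C of van de Geer (2008).

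We do not know whether $r^\circ$ is sharp under Condition B2. For $d\ge4$, however, $r^\circ>r$ for every $r<1$. In those dimensions, Condition B2 therefore allows the benchmark exponent for exactly the same values of $r$ as Condition B.

Our lower bounds do not cover conditions imposed only on a cone of vectors $\beta$, such as that of Bickel *et al.* (2009). Nor do they cover the general $L_1$ form of Condition BB in TG, or the unbounded classes of their Theorem 2.2. We also stress that (5) limits the guarantee (2), and does not assert that the risk of $\hat f_n$ is that large.

### 3.2. Where the exponent comes from

Here is an informal account. The detail of $f_g$ at vertical resolution $h$ has squared norm of order $h$. There are two ways to represent it.

One can use about $h^{-a}$ flat pieces, which can be taken from an orthonormal system. Alternatively, one can use about $h^{-r}$ curved pieces, which come from a highly dependent family. To restore Condition B, attach an orthogonal *tag* to each curved piece. The tags create an error. Averaging $h/\epsilon$ differently tagged copies reduces its square to $\epsilon$. The cost at resolution $h$ is thus

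$$h^{-a}\wedge\frac{h^{1-r}}\epsilon.\tag{6}$$

For $r<1\wedge a$, this is largest at $h=\epsilon^{1/(1+a-r)}$, where it equals $\epsilon^{-r^*}$. Section 5 shows that no system does better than (6), and Section 6 makes the two representations work together.

## 4. An example: a system attaining the lower bound

**Theorem 4.1.** *Let $r\ge0$ and $\kappa\ge1$. For all small $\epsilon$, there is a system of $m\le\epsilon^{-C}$ functions whose Gram matrix under Lebesgue measure has smallest eigenvalue at least $1/2$, with*

$$\max_k\|\psi_k\|\le1,\qquad\max_k\|\psi_k\|_\infty\lessapprox\epsilon^{-(1+r^*)/2},$$

*and with the following property. For each $g\in\mathcal G_r$, there is an $\alpha$ such that $N(\alpha)\lessapprox\epsilon^{-r^*}$, $\|f_\alpha\|_\infty\le1$, and*

$$|f_\alpha(u,v)-f_g(u,v)|\le6\epsilon^\kappa\qquad\text{whenever }|v-g(u)|>C\epsilon.\tag{7}$$

*The constants depend only on $d$, $r$ and $\kappa$.*

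In particular, $\|f_\alpha-f_g\|^2\lesssim\epsilon$. Hence Theorem 2.1(i) is sharp up to logarithms when $D$ is large enough. For $d=2$ and $s\ge2$, we have $1/r^*=3-2/s$, as announced in the introduction. For parabolas, $1/r^*=3$.

**Theorem 4.2.** *Let $D$ be sufficiently large, depending on $d$, $r$ and $\kappa$. For all large $n$, there is a system which meets Conditions A, B and C throughout $\mathcal P(r,\kappa)$, with $C_Q\lesssim1$ and $\rho_\nu\gtrsim1$, such that*

$$\sup_{P\in\mathcal P(r,\kappa)}\big\{\mathbb ER(\hat f_n)-R(f^*)\big\}\lesssim\sup_{P\in\mathcal P(r,\kappa)}\mathcal E_n(\psi,P)\le n^{-\kappa/(2\kappa-1+r^*)}(\log n)^C.$$

The system depends on $n$, $d$, $r$ and $\kappa$, so we do not claim adaptation. The table gives some exponents of $1/n$ for $\kappa=1$.

| Dimension | Boundary | Best exponent in (2) | Benchmark $1/(1+r)$ |
|---|---|---|---|
| 2 | $s=2$ | $2/3$ | $2/3$ |
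| 2 | $s=3$ | $7/10$ | $3/4$ |
| 2 | quadratic | $3/4$ | $1$ |
| 3 | $s=4$ | $3/5$ | $2/3$ |
| 3 | quadratic | $2/3$ | $1$ |

## 5. Proof of Theorems 2.1 and 2.2

Here and in Section 6, we call a function *Gevrey* if its derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$ for all $j$. We use the following standard facts (Rodino 1993, Chapter 1). Compactly supported Gevrey bumps exist. The property is preserved, with uniform constants, under products and under composition with analytic maps on compact sets. The Fourier transform of a Gevrey function supported in a fixed ball is bounded by $C\exp(-c|\zeta|^{1/2})$.

### 5.1. Proof of Theorem 2.1

Put

$$\Gamma(u):=(1,u_1,\dots,u_{d-1},u_1^2,\dots,u_{d-1}^2),\qquad\mathcal C:=\{\tau\Gamma(u):\tau\ge0,\ u\in U\}\subset\mathbb R^{2d-1}.$$

Let $\mathcal C_\Lambda$ be the set of points within distance $\Lambda$ of $\mathcal C\cup(-\mathcal C)$, in the maximum norm. We first prove a bilinear estimate. The method, Cauchy–Schwarz on the Fourier side, is standard for dispersive equations (see Tao 2001).

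**Lemma 5.1.** *Let $V\in L_2(\mathbb R^{2d-1})$ be real, with Fourier transform $\hat V(\zeta)=\int V(\theta)e^{-i\theta\cdot\zeta}d\theta$ supported in $\mathcal C_\Lambda$. For $h>0$ and $B\in L_2([1/2,1]\times U)$, let*

$$b(\theta)=\int_{1/2}^1\int_UB(\tau,u)\,e^{i\tau\theta\cdot\Gamma(u)/h}\,du\,d\tau.$$

*Then $\int V^2|b|^2\lesssim(\Lambda h)^a\|B\|^2\int V^2$.*

**Proof.** Put $\delta=2\Lambda h$. Since $|b|\le\|B\|$, we may assume $\delta\le1/4$. Write $V=2\operatorname{Re}V_+$, where $\hat V_+$ is the restriction of $\hat V$ to the points with positive first coordinate. Its support is within distance $2\Lambda$ of $\mathcal C$. The Fourier transform of $V_+b$ at $\zeta$ is

$$\iint B(\tau,u)\hat V_+(\zeta-\tau\Gamma(u)/h)\,du\,d\tau.$$

The integrand vanishes outside the set $E_\zeta$ of those $(\tau,u)$ for which $h\zeta-\tau\Gamma(u)$ is within distance $\delta$ of $\mathcal C$. By Cauchy–Schwarz and Plancherel,

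$$\|V_+b\|^2\le\sup_\zeta|E_\zeta|\;\|B\|^2\|V_+\|^2.$$

Write $h\zeta=(x_0,x,y)$, and take $(\tau,u)\in E_\zeta$. For some $\tau'\ge0$ and $u'\in U$, the numbers $x_0-\tau$, $x_i-\tau u_i$ and $y_i-\tau u_i^2$ are within $\delta$ of $\tau'$, $\tau'u_i'$ and $\tau'u_i'^2$, respectively. Hence $x_0\ge\tau'+1/4$, and

$$\big|(x_i-\tau u_i)^2-(x_0-\tau)(y_i-\tau u_i^2)\big|\le4\tau'\delta+2\delta^2\le4x_0\delta.$$

The expression inside the modulus is quadratic in $u_i$, with leading coefficient $x_0\tau\ge x_0/2$. For fixed $\tau$, each $u_i$ is therefore confined to a set of measure $O(\sqrt\delta)$. So $|E_\zeta|\lesssim\delta^a$. □

**A family of boundaries.** Let $C_1\epsilon\le h\le c$, with $C_1$ a large constant. For $\theta\in\mathbb R^{2d-1}$, put $p_\theta(u)=1/2+\theta\cdot\Gamma(u)$. Let $\Theta$ be a small fixed closed ball around zero.

If $r>0$, divide $U$ into $J=\lfloor c'h^{-1/s}\rfloor^{d-1}$ congruent cubes, with $c'$ a small constant. Let $\phi_j$ be a fixed non-zero smooth bump with values in $[0,1]$, rescaled to have its support inside the $j$th cube. If $r=0$, take $J=1$ and $\phi_1=1$. In both cases $J\asymp h^{-r}$. For independent random signs $\xi_j$, the functions

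$$g_\pm:=p_\theta\pm h\sum_j\xi_j\phi_j,\qquad\theta\in\Theta,$$

belong to $\mathcal G_r$. Define

$$F:=f_{g_+}-f_{g_-},\quad\alpha:=\alpha(g_+)-\alpha(g_-),\quad G:=f_\alpha,\quad S:=S(g_+)\cup S(g_-).$$

The maps $\theta\mapsto f_{g_\pm}$ are continuous in $L_2$. At the cost of doubling the approximation error, we may thus take $\alpha(g_\pm)$ piecewise constant in $\theta$, which settles measurability. We have

$$\|G-F\|^2\lesssim\epsilon,\qquad\|F\|^2+\|G\|^2\lesssim h,\qquad\sum_{k\in S}|\beta_k|\le2\sqrt N\|f_\beta\|\quad\forall\beta.\tag{8}$$

Set $H=1$ in case (i), and $H=\sqrt N$ in case (ii). There are weights, not depending on $(\theta,\xi)$, with

$$\sum_{k\in S}w_k^2\le2N,\qquad\sum_{k\in S}\alpha_k^2/w_k^2\lesssim Hh.\tag{9}$$

In case (i), apply Condition B1 to $S(g_+)$ and $S(g_-)$. In case (ii), for each $k$ lying in some $S(g)$, there is a $\tilde\psi_k$ in the span of the system with $\langle f_\beta,\tilde\psi_k\rangle=\beta_k$ for all $\beta$. Take $w_k=\|\tilde\psi_k\|$, which is at least one because $\|\psi_k\|\le1$. Condition B2 gives $\|\sum_{k\in S(g)}\pm\tilde\psi_k\|^2\le N$ for all signs. Averaging over the signs proves the first part of (9). The second follows from $\alpha_k^2/w_k^2\le|\alpha_k|\,\|G\|$ and (8). Indices lying in no $S(g)$ are omitted from the weighted sums below.

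**A test function.** Extend $F$, $G$ and the $\psi_k$ by zero to $U\times\mathbb R$. Let $\xi(u)=\xi_j$ and $\phi(u)=\phi_j(u)$ on the $j$th cube. Almost everywhere,

$$F(u,v)=2\xi(u)\,1\{|v-p_\theta(u)|<h\phi(u)\}.\tag{10}$$

Put

$$T(u,v):=\xi(u)\int_{1/2}^1e^{i\tau(p_\theta(u)-v)/h}d\tau,\qquad b_k:=\int\psi_kT.$$

The integral of $|T|^2$ over the part of $U\times\mathbb R$ above one cube is $\pi h/J$. Since $\cos z\ge1/2$ for $|z|\le1$, we have $\operatorname{Re}\int FT\gtrsim h$. For $C_1$ large, (8) then yields

$$\operatorname{Re}\sum_{k\in S}\alpha_kb_k=\operatorname{Re}\int GT\gtrsim h.\tag{11}$$

For fixed $\xi$, the function $b_k(\theta)$ has the form required in Lemma 5.1, with

$$B_k(\tau,u)=\xi(u)e^{i\tau/(2h)}\int\psi_k(u,v)e^{-i\tau v/h}dv,\qquad\|B_k\|^2\le2\pi h.\tag{12}$$

For fixed $\theta$, we have $b_k=\sum_j\xi_jb_{kj}$, where the $b_{kj}$ are non-random and $\sum_j|b_{kj}|^2\le\pi h/J$. Hoeffding's inequality and the union bound give

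$$\mathbb E\max_k|b_k|^2\lesssim h^{1+r}\log(2m)\lessapprox h^{1+r}.\tag{13}$$

When $r=0$, we simply have $|b_k|^2\le\pi h$, whatever the value of $m$.

From (8), (11) and (13), we obtain $h^2\lessapprox Nh\cdot h^{1+r}$. Taking $h=C_1\epsilon$ shows that

$$N\gtrapprox\epsilon^{-r}.\tag{14}$$

**Projecting the coefficients.** Let $\Phi$ be a fixed non-zero Gevrey function supported in $\Theta$, with $0\le\Phi\le1$. Take $\Lambda=C\log^2(1/\epsilon)$ so large that $\int_{|\zeta|_\infty>\Lambda}|\hat\Phi|^2\le\epsilon$. Let $\Pi$ be the orthogonal projection in $L_2(d\theta)$ onto the functions with Fourier transform supported in $\mathcal C_\Lambda$. It preserves real functions. We apply it with $\xi$ held fixed.

By (10), the Fourier transform of $F$ in $v$ has the form $F_0(u,\tau)e^{-i\tau\theta\cdot\Gamma(u)}$, with $F_0$ independent of $\theta$. For every $u\in U$ and $\tau\in\mathbb R$, the function $(1-\Pi)(\Phi e^{-i\tau\theta\cdot\Gamma(u)})$ has squared $L_2(d\theta)$ norm at most $\epsilon$. Hence $\int\|(1-\Pi)(\Phi F)\|^2d\theta\lesssim\epsilon$. By (8), also

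$$\int\|(1-\Pi)(\Phi G)\|^2\,d\theta\lesssim\epsilon.\tag{15}$$

Now put $V_k=\Pi(\Phi\alpha_k)$ and $\beta_k=\Phi\alpha_k-V_k$. Then $f_\beta=(1-\Pi)(\Phi G)$. By (8) and (9), for $\theta\in\Theta$,

$$\Phi\Big|\sum_{k\in S}\alpha_kb_k\Big|\le\sqrt{2N}\Big(\sum_k\frac{V_k^2|b_k|^2}{w_k^2}\Big)^{1/2}+2\sqrt N\,\|f_\beta\|\max_k|b_k|.\tag{16}$$

Lemma 5.1, (12) and (9) give

$$\sum_k\int\frac{V_k^2|b_k|^2}{w_k^2}\,d\theta\lessapprox h^{1+a}\int\Phi^2\sum_k\frac{\alpha_k^2}{w_k^2}\,d\theta\lesssim Hh^{2+a}.$$

Integrate (16) over $\Theta$ and take expectations. Use (11) on the left, and Cauchy–Schwarz with the last display, (13) and (15) on the right. After squaring and dividing by $h^2$, we arrive at

$$1\lessapprox NHh^a+N\epsilon h^{r-1}.$$

Thus $N\gtrapprox h^{-a'}\wedge(h^{1-r}/\epsilon)$, with $a'=a$ in case (i) and $a'=2a/3$ in case (ii).

If $r<1\wedge a'$, the choice $h=\epsilon^{1/(1+a'-r)}$ is admissible for small $\epsilon$. It gives $N\gtrapprox\epsilon^{-a'/(1+a'-r)}$, and this exponent is $r^*$ in case (i) and $r^\circ$ in case (ii). For all other $r$, the assertion is (14). □

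### 5.2. Proof of Theorem 2.2

For $g\in\mathcal G_r$, let $P_g$ have uniform $Q$ and $2\eta-1=f_g\,|v-g(u)|^{\kappa-1}/2$. Then $P_g\in\mathcal P(r,\kappa)$, and $\|\cdot\|_{2,\nu}\le\|\cdot\|$.

Put $\epsilon=(n\log^{C_2}n)^{-1/(2\kappa-1+r^*)}$, and suppose that $\mathcal E_n(\psi,P_g)<\epsilon^\kappa$ for all $g$. By (2), (4) and the bound $K_0$, each $g$ has an $\alpha$ with

$$\|f_\alpha-f_g\|^2\le C\epsilon,\qquad C_Q^2N(\alpha)/\rho_\nu^2\le n\epsilon^{2\kappa-1}=\epsilon^{-r^*}(\log n)^{-C_2}.$$

Let $\rho^2\ge\rho_\nu^2$ be the smallest eigenvalue under Lebesgue measure. The functions $\psi_k/C_Q$ have norm at most one. For this system, the supports of the above vectors satisfy Condition B1 with $w_k=C_Q/\rho$ and $N=\epsilon^{-r^*}(\log n)^{-C_2}$. Moreover, $m\le(C\epsilon)^{-D(2\kappa+r^*)}$ for large $n$. For $C_2$ large, this contradicts Theorem 2.1(i), which proves (5).

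For the weighted version, use the weights $C_Qw_k$. For the last assertion, replace $r^*$ by $r^\circ$ and use Theorem 2.1(ii). □

## 6. Proof of the results in Section 4

The theorem of Hobby and Rice (1965) provides, for finitely many integrable functions on $[0,1]$, a step function with values $\pm1$ orthogonal to all of them. By integrating out $u$, the same holds on $\mathcal X$.

We begin with a bounded version of the classical dilation of Schur and Naimark. For bounded realizations of Gram matrices, compare Kashin and Szarek (2003).

**Lemma 6.1.** *Suppose $\sum_{k=1}^M\langle f,\varphi_k\rangle^2\le\|f\|^2$ for all $f\in L_2(\mathcal X)$, and let $\mathcal V\subset L_2(\mathcal X)$ be finite. There are functions $e_k$ orthogonal to $\mathcal V$, with $\|e_k\|_\infty^2\lesssim\log(2M)$, such that the $\varphi_k+e_k$ are orthonormal.*

**Proof.** The Gram matrix $\Sigma$ of the $\varphi_k$ satisfies $0\le\Sigma\le I$. For $\xi$ uniform on $\{-1,1\}^M$, put

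$$Z=(I-\Sigma)^{1/2}\xi,\qquad\varrho=\frac{1+\max_kZ_k^2}{\mathbb E(1+\max_kZ_k^2)}.$$

The denominator is $O(\log(2M))$ by Hoeffding's inequality. Partition $\mathcal X$ into sets indexed by $\xi$, with measures $2^{-M}\varrho(\xi)$. On these sets define $e_k'=Z_k/\sqrt\varrho$. The $e_k'$ obey the required bound and have Gram matrix $I-\Sigma$. Multiply them by a common sign function, chosen by the Hobby–Rice theorem to make them orthogonal to $\mathcal V$ and to all the $\varphi_l$. □

From now on, $\epsilon\le h\le1$ are powers of two. Let $A$ be a large constant. Let $\mathcal A$ be the set of polynomials on $U$ of degree at most $q$, with coefficients in $\epsilon\mathbb Z\cap[-A,A]$. It has at most $\epsilon^{-C}$ elements. For a cube $I\subset U$, let $\mathcal A(I)$ consist of the $p\in\mathcal A$ with $0\le p\le1$ on $I$, and put

$$\chi_{I,p}(u,v):=1\{u\in I,\ 0\le v\le p(u)\}.$$

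The next lemma handles the flat pieces. Its frame is a localized variant of ridgelets (see Donoho 2000).

**Lemma 6.2.** *Let $I$ have side at most $\sqrt h$. There is an orthonormal system of at most $\epsilon^{-C}$ functions, supported in $I\times[0,1]$ and with supremum norms $\lessapprox(h|I|)^{-1/2}$, whose orthogonal projection $L_I$ has the following properties. For all $p\in\mathcal A(I)$,*

$$\|\chi_{I,p}-L_I\chi_{I,p}\|^2\lessapprox h|I|,\qquad\|L_I\chi_{I,p}\|_\infty\lessapprox1,\tag{17}$$

*and $L_I\chi_{I,p}$ is within $\epsilon^\kappa$, in supremum norm, of a linear combination of $\lessapprox1$ members of the system.*

**Proof.** Rescale $I$ to $U$. The first derivatives of $p$ are then $O(1)$, and its higher derivatives are $O(h)$. Write $\chi$ for the rescaled $\chi_{I,p}$.

*A Parseval frame.* Take a Gevrey function $\vartheta$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\vartheta(\cdot-j)^2=1$. The function $t\mapsto\vartheta(\log_2(t/(1-t))-j)$ on $(0,1)$ is supported in an interval whose length, and whose distance from $\{0,1\}$, are of order $2^{-|j|}$. Tensor products give functions $\vartheta_W$, supported in boxes $W\subset U$, with $\sum_W\vartheta_W^2=1$ almost everywhere. They are uniformly Gevrey in the affine coordinate $x\in[0,1]^{d-1}$ on $W$.

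Put $w(\tau)=\vartheta(2+\log_2|\tau|)$, which is supported in $1/8\le|\tau|\le1/2$. For $\omega\in2^{\mathbb Z}$ and $l=(l_0,l')\in\mathbb Z\times\mathbb Z^{d-1}$, define on $\mathcal X$ the real function

$$\varphi_{W,\omega,l}(u,v):=\Big(\frac\omega{|W|}\Big)^{1/2}\vartheta_W(u)\int w(\tau)|\tau|^ae^{2\pi i\tau(\omega v-l_0-l'\cdot x)}d\tau.$$

Let $\tilde f(u,\tau)=\int_0^1f(u,v)e^{2\pi i\tau v}dv$. The substitution $\zeta=\tau x$ gives

$$\langle f,\varphi_{W,\omega,l}\rangle=(\omega|W|)^{1/2}\iint\vartheta_W(u)w(\tau)|\tau|^{-a}\tilde f(u,\omega\tau)\,e^{-2\pi il\cdot(\tau,\zeta)}\,d\tau\,d\zeta,\tag{18}$$

where $u$ is the point of $W$ with coordinate $\zeta/\tau$. The integrand is supported in $[-1/2,1/2]^d$. Parseval's identity therefore yields

$$\sum_l\langle f,\varphi_{W,\omega,l}\rangle^2=\iint\vartheta_W(u)^2w(\tau/\omega)^2|\tilde f(u,\tau)|^2\,du\,d\tau.\tag{19}$$

The sum of (19) over $W$ and $\omega$ is $\|f\|^2$.

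*The coefficients of $\chi$.* Retain the indices with

$$h\le\omega\le|W|/h,\qquad|l|\le\epsilon^{-2}.$$

There are $\lessapprox1$ retained pairs $(W,\omega)$, since they have $|W|\ge h^2$. For such a pair, write $p=y_0+y'\cdot x+\tilde p(x)$ on $W$, where $\tilde p$ collects the terms of degree at least two. The vector $y=(y_0,y')$ and the coefficients of $\omega\tilde p$ are bounded. Insert

$$\tilde\chi(u,\omega\tau)=\frac{e^{2\pi i\omega y\cdot(\tau,\zeta)}\,e^{2\pi i\tau\omega\tilde p(\zeta/\tau)}-1}{2\pi i\omega\tau}$$

into (18). The coefficient is then $(|W|/\omega)^{1/2}$ times a difference of Fourier transforms of uniformly Gevrey functions, evaluated at $l-\omega y$ and at $l$. Hence

$$|\langle\chi,\varphi_{W,\omega,l}\rangle|\lesssim(|W|/\omega)^{1/2}\Delta_l,\qquad\Delta_l:=e^{-c|l-\omega y|^{1/2}}+e^{-c|l|^{1/2}}.\tag{20}$$

We now bound the sum of the squared coefficients that are not retained, using $|\tilde\chi(u,\tau)|\le1\wedge|\tau|^{-1}$.

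- By (19), the frequencies $\omega<h$ contribute at most $h$ in total.
- For each $W$, the frequencies $\omega>|W|/h$ contribute $O(|W|\wedge h)$. Moreover, $\sum_W(|W|\wedge h)\lessapprox h$.
- For the retained pairs, the indices $|l|>\epsilon^{-2}$ contribute $O(\epsilon)$, by (20) and $|\omega y|\lesssim1/\epsilon$.

The total is $\lessapprox h$.

*The orthonormal system.* Apply Lemma 6.1 to the retained functions, with $\mathcal V$ the set of all the functions $\chi$. Let $\psi_k=\varphi_k+e_k$. Then $\langle\chi,\psi_k\rangle=\langle\chi,\varphi_k\rangle$, which proves the first part of (17). Since $\|\varphi_k\|_\infty\lesssim(\omega/|W|)^{1/2}\le h^{-1/2}$, the supremum norms are as stated.

Every coefficient has modulus at most one, and $|W|/\omega\le1/\epsilon$. So, by (20),

$$|\langle\chi,\psi_k\rangle|\,\|\psi_k\|_\infty\lessapprox1\wedge(\epsilon^{-1/2}\Delta_l).$$

For large $C$, the terms with $l$ at distance more than $C\log^2(1/\epsilon)$ from both $0$ and $\omega y$ sum to at most $\epsilon^\kappa$. There are $\lessapprox1$ other terms. This proves the remaining assertions. □

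**Proof of Theorem 4.1.** We may round $\epsilon$ down to a power of two. Choose $h\le1/(4A)$ as follows: $h\asymp\epsilon^{1/(1+a-r)}$ if $r<1\wedge a$; $h=\epsilon$ if $r\ge a$; and $h\asymp1$ if $1\le r<a$. In each case,

$$N_0:=h^{-a}+h^{1-r}/\epsilon+\epsilon^{-r}\asymp\epsilon^{-r^*}.$$

For each power of two $t\in[\epsilon,h]$, let $\mathcal D_t$ be the partition of $U$ into the largest dyadic cubes of side at most $t^{1/s}$. For $r=0$, take $\mathcal D_t=\{U\}$. These partitions are nested, and $|\mathcal D_t|\asymp t^{-r}$.

Let $g\in\mathcal G_r$ and $I\in\mathcal D_t$. Rounding the coefficients of a Taylor polynomial gives a polynomial $p_{t,I}$ such that $p_{t,I}\pm\epsilon$ lie in $\mathcal A$ and are within $At$ of $g$ on $I$, provided $A$ is large enough. Since $At\le1/4$, they lie in $\mathcal A(I)$.

The system is built in three steps, none of which depends on $g$.

*Flat pieces.* Take a dyadic partition $\mathcal D$ refining $\mathcal D_\epsilon$, with side at most $\sqrt h$ and $|\mathcal D|\lesssim N_0$. Apply Lemma 6.2 to each of its cubes. The union $\Psi_0$ of these systems is orthonormal. Let $L$ be the projection onto its span.

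*Curved pieces.* An *increment of level $h$* is a function $\chi_{I,p}$ with $I\in\mathcal D_h$ and $p\in\mathcal A(I)$. An *increment of level $t<h$* is a difference $\chi_{I,p}-\chi_{I,p'}$, where $I\in\mathcal D_t$, $p,p'\in\mathcal A(I)$, and $|p-p'|\le3At$ on $I$. This is the multiscale structure of surflets.

Each $\chi_{I,p}$ splits over the cubes of $\mathcal D$. Hence an increment $\chi$ of level $t$ satisfies

$$\|\chi-L\chi\|^2\lessapprox t^{1+r},\qquad\|\chi-L\chi\|_\infty\lessapprox1.$$

The first bound follows from (17) when $t=h$, and from $\|\chi\|^2\le3At|I|$ when $t<h$. The second follows from (17). For a suitable $C$, the *correctors*

$$\gamma:=\frac{\chi-L\chi}{t^{(1+r)/2}\log^C(1/\epsilon)}$$

therefore have norm at most one. They are orthogonal to $\Psi_0$.

*Tags.* Take a dyadic partition $\mathcal D'$ refining $\mathcal D_\epsilon$, with $N_1\asymp N_0\log^{C_3}(1/\epsilon)$ cubes. The constant $C_3$ is chosen below. A *cell* is a set

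$$B=\{(u,v):u\in I,\ p(u)-\epsilon<v\le p(u)+\epsilon\},\qquad I\in\mathcal D',\quad p\pm\epsilon\in\mathcal A(I).$$

Every cell has measure $\mu_0=2\epsilon/N_1$. For each corrector $\gamma$ and each cell $B$, choose $z_{\gamma,B}$ with $|z_{\gamma,B}|=\mu_0^{-1/2}1_B$. By the Hobby–Rice theorem, the signs can be chosen successively so that these functions are orthonormal, and orthogonal to $\Psi_0$ and to all correctors.

The system consists of $\Psi_0$ together with all functions

$$(\gamma+z_{\gamma,B})/\sqrt2.\tag{21}$$

It has at most $\epsilon^{-C}$ members. Their $L_2$ norms are at most one, and their supremum norms are $\lessapprox(N_0/\epsilon)^{1/2}$. If $\beta'$ and $\beta''$ are the coefficients on $\Psi_0$ and on (21), orthogonality gives

$$\|f_\beta\|^2=|\beta'|^2+\frac12\Big\|\sum_{\gamma,B}\beta''_{\gamma,B}\,\gamma\Big\|^2+\frac12|\beta''|^2\ge\frac12|\beta|^2.$$

This is the eigenvalue bound.

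*Approximating $f_g$.* Given $g$, put

$$f^\circ:=\sum_{I\in\mathcal D_\epsilon}\big(\chi_{I,\,p_{\epsilon,I}+\epsilon}+\chi_{I,\,p_{\epsilon,I}-\epsilon}\big)-1.$$

This function takes values in $\{-1,0,1\}$, and equals $f_g$ where $|v-g(u)|>A\epsilon$. Its zero set is a disjoint union of $N_1$ cells, one above each cube of $\mathcal D'$. We will place the tags in these cells.

By Lemma 6.2, $Lf^\circ$ is within $3\epsilon^\kappa$, in supremum norm, of a combination of $\lessapprox N_0$ members of $\Psi_0$.

Next, telescope the polynomials $p_{t,I}\pm\epsilon$ from level $\epsilon$ to level $h$, and write $1=\sum_{I\in\mathcal D_h}\chi_{I,1}$. This expresses $f^\circ$ as a signed sum of $O(t^{-r})$ increments at each level $t$. Thus $f^\circ-Lf^\circ=\sum_ic_i\gamma_i$, with $\lessapprox N_0$ terms, and

$$\sum_i|c_i|\lessapprox\sum_tt^{(1-r)/2}\lessapprox(h^{1-r}+\epsilon^{1-r})^{1/2}\le(\epsilon N_0)^{1/2}.$$

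Split each $c_i$ into $\lceil|c_i|/\sqrt{\mu_0}\,\rceil$ equal parts. The total number of parts is $\lessapprox N_0+\sqrt{N_0N_1}$, with a logarithmic factor that does not depend on $C_3$. For $C_3$ large, it is at most $N_1$.

We can therefore assign the parts to distinct cells in the zero set of $f^\circ$. If a part $c$ of $c_i$ is assigned to $B$, replace $c\gamma_i$ by $c(\gamma_i+z_{\gamma_i,B})$, which is a multiple of a base function. Let $Z$ be the sum of the added tags. The cells are disjoint and $|c|\le\sqrt{\mu_0}$, so $|Z|\le1$. Also, $Z$ vanishes wherever $f^\circ\ne0$. Hence $|f^\circ+Z|\le1$.

We have obtained a combination of $\lessapprox N_0$ base functions within $3\epsilon^\kappa$ of $f^\circ+Z$ in supremum norm. Dividing it by $1+3\epsilon^\kappa$ gives an $f_\alpha$ with $\|f_\alpha\|_\infty\le1$ that satisfies (7). □

**Proof of Theorem 4.2.** Use Theorem 4.1 with

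$$\epsilon=\big(\log^{C_4}n\,/\,n\big)^{1/(2\kappa-1+r^*)}.$$

Since $1+r^*\le2\kappa-1+r^*$, Condition C holds when $C_4$ and $D$ are large. Assumption 1 gives $C_Q\lesssim1$ and $\rho_\nu\gtrsim1$. Condition A follows from (4).

The hinge function is affine on $[-1,1]$. For the approximant in Theorem 4.1, (7) and Assumption 2 therefore give

$$R(f_\alpha)-R(f^*)=\int|f_\alpha-f^*|\,|2\eta-1|\,dQ\lesssim\epsilon^\kappa.$$

For $C_4$ large, we also have $N(\alpha)\log n/n\le\epsilon^{2\kappa-1}$ and $\log n/n\le\epsilon^\kappa$. Hence $\mathcal E_n(\psi,P)\lesssim\epsilon^\kappa$, uniformly over the model.

Finally, apply Theorem 2.1 of TG. The excess risk never exceeds $K_0+1$, so the exceptional event contributes $O(n^{-2})$ to its expectation. This is of smaller order than $\mathcal E_n$. □
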